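\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\baselinestretch}{1.2}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Stability Criterion\\ for the Critically Loaded $S/D/1$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an initially empty single server queue fed by stationary scheduled traffic: appointments are $h$ time units apart, and arrival times differ from them by i.i.d.\ perturbations. Every service lasts exactly $h$, so the loading is critical. Araman and Glynn proved that, for perturbations with finite mean, the workload has a finite limit in distribution if and only if the perturbations are bounded above. We give a short proof of their theorem. Necessity follows from two observations. A critically loaded server in equilibrium never idles, whereas unbounded lateness lets one force it to idle by postponing finitely many customers. The same argument shows that the queue is unstable whenever the perturbations are not integrable, and it gives the limiting workload explicitly in the stable case.
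\end{abstract}

\section{Introduction}

This paper concerns a single server queue whose input is \textit{scheduled traffic}. Customer $j$ holds an appointment for time $jh$, where $h>0$, and misses it by a random variable (rv) $\xi_j$, called her perturbation. She is late if $\xi_j>0$ and early if $\xi_j<0$.

Clinics and airport runways receive traffic of this kind. An operator who can fix the length of each service may want to book the server to full capacity, and then needs to know whether unpunctuality alone makes the backlog grow without bound.

The study of such queues goes back to \cite{Winsten59} and \cite{Mercer60}. The $S/D/1$ queue, with scheduled arrivals and deterministic service, was used by \cite{Chen97} to describe aircraft landings. They found that bounded perturbations leave it stable even at full capacity. \cite{ACGX22} showed that this fails for finite-mean perturbations with a Pareto-like right tail. Gaussian limits for the traffic itself were obtained by \cite{AG12,AG23} for several families of infinite-mean perturbations. The stability question for general finite-mean perturbations was settled by \cite{AG22}, and their theorem is our subject.

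We adopt their model. The perturbations $\xi=(\xi_j:j\in\Z)$ are real-valued, independent and identically distributed (i.i.d.), and the whole schedule is shifted by $hU$, where $U$ is uniform on $[0,1]$ and independent of $\xi$. Thus customer $j$ arrives at time $A_j=(j+U)h+\xi_j$, and
$$N(s,t]=\sum_{j\in\Z}I(s<A_j\leq t)$$
customers arrive during $(s,t]$. We write $N(t)=N(0,t]$. Each customer brings $h$ units of work, and the server works at unit rate, so the queue is \textit{critically loaded}. Starting from an empty system, the workload at time $t\geq0$ is\footnote{Read literally, the formula displayed in \cite{AG22} contains one additional service time. This adds the constant $h$ and has no bearing on stability.}
$$W(t)=\sup_{0\leq s\leq t}\big[h\,N(s,t]-(t-s)\big].$$
We call the queue \textit{stable} if $W(t)\Rightarrow W(\infty)$ as $t\to\infty$ for some finite-valued rv $W(\infty)$, where $\Rightarrow$ is convergence in distribution. We write $W(t)\Rightarrow\infty$ if $\Pro(W(t)\leq x)\to0$ for every $x$, and we put $x^\pm=\max(\pm x,0)$.

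Theorem~1 of \cite{AG22} states that, when $\e|\xi_0|<\infty$, the queue is stable if and only if $\xi_0^+$ is bounded. The harder half is necessity. Their proof (we refer to the arXiv version) splits the time-reversed arrival count into four sums. The ergodic theorem supplies a sequence of stopping times at which one sum is small, and the conditional Borel--Cantelli lemma makes another sum large along that sequence. The integrability of both tails of $\xi_0$ is used to control the negative terms.

Our aim is a simpler proof. Instead of constructing large workloads, we assume stability and examine one fixed time interval. In equilibrium the server cannot idle during that interval, because work arrives exactly as fast as it can be processed. If lateness is unbounded, however, the finitely many customers who arrive during the interval could all have come after it, with the past unchanged. For a long enough interval, the server would then idle. This argument needs no decomposition of the arrival count, no ergodic theorem, no stopping times and no moment assumption. It also yields Theorem~\ref{Thm:law}, which covers non-integrable perturbations and identifies $W(\infty)$. We are not aware of an earlier statement of that result.

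The individual tools are standard. The stationary workload is that of \cite{Loynes62}. The absence of idling is the critical case of the classical formula $\Pro(\mbox{idle})=1-\rho$, where $\rho$ is the load, and we prove it by the usual truncation; see Chapter~2 of \cite{BB03}. Resampling finitely many variables is the ``finite energy'' device of percolation theory, as in \cite{BK89}; related local modifications of perturbed lattices are studied by \cite{HS13} and \cite{PS14}. Our proof of sufficiency is essentially the counting bound of \cite{AG22}. What is new here is the use of idling and resampling together to prove necessity.

\section{The Main Result}

In Proposition~\ref{Prop:idle} and in all the arguments below, we choose the unit of time so that $h=1$. No moment condition is in force unless it is stated.

We begin with Loynes' construction. Moving the time origin to $t$ replaces $U$ by the fractional part of $U-t$, and shifts the labels of the $\xi_j$'s by an integer that depends only on $U$ and $t$. Hence the traffic is time-stationary. Also,
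\begin{equation}\label{Eq:mean}
\e N(s,t]=\int_{-\infty}^{\infty}\Pro(s<x+\xi_0\leq t)\,dx=t-s,
\end{equation}
so a.s.\ every bounded interval contains finitely many arrivals. Let
$$Z(t)=\sup_{-\infty<s\leq t}\big[N(s,t]-(t-s)\big]\in[0,\infty]$$
be the workload of a queue started in the infinite past. By stationarity, the law of $Z(t)$ does not depend on $t$, and
\begin{equation}\label{Eq:Loynes}
W(t)\overset{D}{=}\sup_{-t\leq s\leq0}\big[N(s,0]+s\big]\ \nearrow\ Z(0)\qquad\mbox{as }t\to\infty.
\end{equation}
So the queue is stable if and only if $Z(0)<\infty$ a.s. Treating $s\leq0$ and $s>0$ separately in the definition of $Z(t)$ gives
\begin{equation}\label{Eq:split}
Z(0)+N(t)-t\ \leq\ Z(t)\ \leq\ Z(0)+N(t)\qquad\mbox{for all }t\geq0.
\end{equation}

We first show that, in equilibrium, the server has enough work to fill $(0,t]$.

\begin{prop}\label{Prop:idle}
If $Z(0)<\infty$ a.s., then $Z(0)+N(t)\geq t$ a.s.\ for each $t>0$.
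\end{prop}

\begin{proof}
The rv $\min(Z(t),n)-\min(Z(0),n)$ has mean zero, and it is at least $-t$ by (\ref{Eq:split}). Letting $n\to\infty$, Fatou's lemma and (\ref{Eq:mean}) give
$$\e[Z(t)-Z(0)]\leq0=\e[N(t)-t].$$
But $Z(t)-Z(0)\geq N(t)-t$ by (\ref{Eq:split}), so these two rv's are a.s.\ equal. Thus $Z(0)+N(t)-t=Z(t)\geq0$ a.s.
\end{proof}

We can now prove the criterion.

\begin{theorem}[Araman and Glynn]\label{Thm:main}
Consider the $S/D/1$ queue with service times equal to $h$ and $W(0)=0$, and assume that $\e|\xi_0|<\infty$. The queue is stable if and only if $\xi_0^+$ is bounded. When it is not stable, $W(t)\Rightarrow\infty$ as $t\to\infty$.
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Let $\xi_0^+$ be bounded. Subtracting a constant from every $\xi_j$ translates the traffic, which does not change its law. We may therefore assume that $\xi_j\leq0$ for all $j$. Fix $s\leq0$. A customer $j<0$ who arrives after $s$ has $1\leq-j<U-s$, so there are at most $U-s$ such customers. Counting the customers $j\geq0$ separately, and taking the supremum over $s$, we obtain
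\begin{equation}\label{Eq:upper}
Z(0)\leq U+\cE,\qquad\mbox{where }\ \cE=\sum_{j\geq0}I(A_j\leq0).
\end{equation}
Since $\e\,\cE=\int_0^\infty\Pro(x+\xi_0\leq0)\,dx=\e\xi_0^-<\infty$, the queue is stable.

\smallskip
\textit{Necessity.} Suppose that $\xi_0^+$ is unbounded and yet $Z(0)<\infty$ a.s. Choose $t>0$ with $\Pro(Z(0)<t)>0$. Since $N(t)<\infty$ a.s.\ and $\Z$ has only countably many finite subsets, there is a deterministic finite set $J$ for which the event
$$G=\{Z(0)<t,\mbox{ and the customers arriving in $(0,t]$ are exactly those in $J$}\}$$
has positive probability. Replace the $\xi_j$ with $j\in J$ by fresh independent copies $\xi_j'$, and mark the quantities of the new traffic with a prime. The new traffic has the same law as the old. The event
$$H=\{j+\xi_j'>t\mbox{ for all }j\in J\}$$
is independent of $G$, and $\Pro(H)>0$ because $\xi_0^+$ is unbounded. On $G\cap H$, the arrivals in $(0,t]$ have been moved beyond $t$ and no other arrival has moved. Hence $Z'(0)=Z(0)<t$ and $N'(t)=0$ with positive probability. This contradicts Proposition~\ref{Prop:idle} for the new traffic, and the criterion is proved.

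\smallskip
\textit{Divergence.} By (\ref{Eq:split}), $Z(0)$ is finite exactly when
$$Z(U)=\sup_{s\leq0}\Big[\sum_{j\in\Z}I(s<j+\xi_j\leq0)+s\Big]$$
is finite. This is a function of $\xi$ alone, and altering $k$ of the $\xi_j$'s changes it by at most $k$. Kolmogorov's zero-one law therefore gives
\begin{equation}\label{Eq:01}
\Pro(Z(0)<\infty)\in\{0,1\}.
\end{equation}
So if the queue is not stable, then $Z(0)=\infty$ a.s., and $W(t)\Rightarrow\infty$ by (\ref{Eq:Loynes}).
\end{proof}

The moment assumption was used only to ensure that $\e\,\cE<\infty$. Moreover, when lateness is bounded, one can still postpone those customers whom the bound allows to arrive after $t$. This gives the following complement to Theorem~\ref{Thm:main}.

\begin{theorem}\label{Thm:law}
Consider the same queue with no moment assumption on $\xi_0$, and let $b\in(-\infty,\infty]$ be the essential supremum of $\xi_0$.
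\begin{itemize}
\item[i.)] If $b=\infty$ or $\e\xi_0^-=\infty$, then $W(t)\Rightarrow\infty$ as $t\to\infty$.
\item[ii.)] If $b<\infty$ and $\e\xi_0^-<\infty$, then the queue is stable, with
$$W(\infty)\overset{D}{=}hU+h\sum_{j\geq0}I\big(b-\xi_j\geq(j+U)h\big)
\qquad\mbox{and}\qquad\e W(\infty)=\frac h2+b-\e\xi_0.$$
\end{itemize}
\end{theorem}

\begin{proof}
The case $b=\infty$ is covered by the last two steps of the preceding proof. If $b<\infty$, we subtract $b$ from every perturbation, so that $b=0$. We claim that then
\begin{equation}\label{Eq:exact}
Z(0)=U+\cE\quad a.s.
\end{equation}
By (\ref{Eq:upper}) and (\ref{Eq:01}), it is enough to prove that $Z(0)\geq U+\cE$ a.s.\ when $Z(0)<\infty$ a.s.

Fix $t>0$. Call a customer $j$ who arrives in $(0,t]$ \textit{movable} if $j+U>t$, and let $K(t)$ count the other arrivals in $(0,t]$. Suppose that $\Pro(Z(0)+K(t)<t)>0$. Then there is a finite set $J$ such that, with positive probability, $Z(0)+K(t)<t$ and $J$ is the set of movable customers. Resample the perturbations in $J$ as before. On this event $t-j-U<0=b$ for each $j\in J$, so, conditionally on $(U,\xi)$, all the resampled customers arrive after $t$ with positive probability. When they do, $Z'(0)+N'(t)=Z(0)+K(t)<t$, contrary to Proposition~\ref{Prop:idle}.

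Consequently, with probability one, $Z(0)\geq t-K(t)$ for all rational $t>0$. Let $n\geq1$ be an integer. Because $A_j\leq j+U$ for all $j$,
$$K(t)=\sum_{j=0}^{n-1}I(A_j>0)\qquad\mbox{for }\ n-1+U<t<n+U.$$
Letting $t$ increase to $n+U$ through the rationals yields $Z(0)\geq U+\sum_{j=0}^{n-1}I(A_j\leq0)$. Sending $n\to\infty$ proves (\ref{Eq:exact}).

Part ii.) now follows from (\ref{Eq:Loynes}), (\ref{Eq:exact}) and $\e\,\cE=\e\xi_0^-$, on restoring $b$ and $h$. If instead $\e\xi_0^-=\infty$, then $\cE\geq\sum_{j\geq0}I(\xi_j\leq-j-1)=\infty$ a.s.\ by the second Borel--Cantelli lemma, which completes part i.).
\end{proof}

The proof also explains why stability is not preserved under time-reversal, a feature emphasized by \cite{AG22}. An unbounded tail on either side allows an interval to be emptied of arrivals. Customers who leave the interval by being late have no effect on the work present when it begins, so the server can be starved. Customers who leave it by being early have already joined the queue, and their work remains available to the server. For example, the queue is stable when $-\xi_0$ is exponential with mean $m$, and then $\e W(\infty)=h/2+m$. The time-reversed traffic has exponential delays, and its workload tends to infinity in probability.

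\end{document}
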